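# Quantifying the effect of depth on the smoothness and the generalization error of ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a classifier that fits its training set depends on how well that set covers the data and on how smooth the classifier is. Jin, Lu, Tang and Karniadakis turned this principle into a bound in terms of *cover complexity*. Their bound assumes that the smoothness of the trained network is at least a fixed fraction $\kappa$ of the gap $\delta$ between the classes. We remove this assumption for ReLU networks that nearly minimize the cross entropy under a spectral norm constraint. We also find the best constant that spectral norms can certify. At depth $l\gg\ln(1/\delta)$ it is
$$\kappa=\Big(\frac12+o(1)\Big)\exp\Big(-(1+o(1))\frac{\ln^2(1/\delta)}{2\pi^2 l}\Big),$$
for every fixed dimension and number of classes. In addition, we prove an error bound for ReLU networks of arbitrary width that allows training errors and needs no separation gap. At certified radius $r$, its complexity term is of smaller order than the optimal one for Lipschitz classifiers whenever $l=o(\ln^2(1/r))$. A lower bound shows that this range of depths cannot be enlarged.

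## 1. Introduction

Neural networks often have many more parameters than training points, so counting parameters says little about their test error. Several approaches replace the parameter count by properties of the trained network. The first uses the smoothness of the classifier and the geometry of the input space (von Luxburg and Bousquet, 2004; Xu and Mannor, 2012; Gottlieb et al., 2014; Sokolić et al., 2017; Maurer, 2022; Hou et al., 2023). At margin $r$ in dimension $d$, its worst-case complexity is of order $r^{-d}$, which is exact for general Lipschitz functions (Ashlagi et al., 2026). The second uses the product of the spectral norms of the weights, together with the width or further matrix norms (Bartlett et al., 2017; Neyshabur et al., 2018; Golowich et al., 2018). A third line of work asks what networks with bounded spectral norms can represent. A question of Anil et al. (2019) led to the recent universality theorems of Goujon (2026) and Murari et al. (2026), and depth bounds for particular functions appear in arXiv:2612.49038.

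Jin et al. (2019) follow the first approach, and use spectral norms to estimate smoothness in high dimension. However, their main theorem rests on two hypotheses. Every training point must have small loss, and the smoothness must be at least $\kappa$ times the gap between the classes. They support the second hypothesis by experiments. They also point out that a lower bound on the error is missing, and they leave the dependence of smoothness on depth open.

In this study we address these points for smoothness measured by spectral norms. We prove that:

- Both hypotheses can be dropped for near-minimizers of the cross entropy under a spectral norm constraint, for every training set with single labels.
- The best constant $\kappa$ tends to $\frac12e^{-1/(2\pi^2\tau)}$ at depth $\tau\ln^2(1/\delta)$. No amount of width improves it.
- Below depth $\ln^2(1/r)$, all ReLU networks satisfy a better error bound than general Lipschitz classifiers do. At larger depths no such gain is possible.

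Section 2 fixes the notation, and Section 3 states the results. Sections 4 and 5 contain a discussion and a summary. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Labels and cover complexity

We use the setting of Jin et al. (2019). Let $\mu$ be a probability measure on $D=[0,1]^d$, and let $K\ge2$. Each point has a nonempty set of correct labels $tag(x)\subseteq\{1,\dots,K\}$, and each set $\{x:k\in tag(x)\}$ is open in $D$. The *separation gap* $\delta_0>0$ is the infimum of the distances between points with disjoint label sets.

A training set $\mathcal T=\{x_1,\dots,x_n\}$ is *single label* if $tag(x_i)=\{k(x_i)\}$ for all $i$. We assume that such a set contains at least two classes, and write $\delta_{\mathcal T}\ge\delta_0$ for the least distance between differently labeled training points. The *total cover* $\rho_{\mathcal T}$ is given by
$$\sqrt d\,(1-\rho_{\mathcal T})=\int_D\operatorname{dist}(x,\mathcal T)\,d\mu(x).$$
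The *cover complexity* $CC(\mathcal T)$ is $1-\rho_{\mathcal T}$ divided by a normalizing factor, which cancels in the bound (2) below.

### 2.2. Setup for error analysis

A network of depth $l$ is $f=\operatorname{softmax}\circ F$, where the logit map $F$ consists of $l$ affine maps with matrices $W_1,\dots,W_l$, separated by coordinatewise ReLUs $t\mapsto t_+$. Put $\Lambda_f=\prod_i\|W_i\|_2$, which we assume positive, and
$$M_k(x)=\frac{F_k(x)-\max_{j\ne k}F_j(x)}{\sqrt2\,\Lambda_f},\qquad M(x)=\max_{k\in tag(x)}M_k(x).$$
Each $M_k$ is 1-Lipschitz. The expected error is $\mathcal E(f)=\mu\{M\le0\}$. We write $L_f$ and $L_f^{max}$ for the mean and the maximum cross entropy on $\mathcal T$.

Let $\delta_f$ be the inverse of the modulus of continuity of $f$, from the Euclidean norm to the maximum norm. The main theorem of Jin et al. assumes
$$L_f^{max}<\ln2,\qquad \delta_f\big(e^{-L_f^{max}}-\tfrac12\big)\ge\kappa\,\delta_{\mathcal T},\tag{1}$$
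and concludes
$$\mathcal E(f)\le\frac{\sqrt d\,(1-\rho_{\mathcal T})}{\min(\delta_0,\kappa\delta_{\mathcal T})}.\tag{2}$$
They write the right side as $\alpha(\mathcal T)\,CC(\mathcal T)$. The softmax has Lipschitz constant $\sqrt2/4$ in these norms, so their computable lower estimate of the smoothness in (1) is
$$\Delta_f=2\sqrt2\,\big(e^{-L_f^{max}}-\tfrac12\big)/\Lambda_f.$$
We work with the following closely related quantity (Tsuzuku et al., 2018).

**Definition 2.1 (Certified radius).** The certified radius of $f$ on $\mathcal T$ is $r_f=\min_iM(x_i)$.

**Proposition 2.2.** *Let $\mathcal T$ be single label and $r_f>0$.*

*(i) We have $\Delta_f\le r_f$. After $F$ is multiplied by a suitable positive constant, $\Delta_f\ge r_f/\ln(3K)$.*

*(ii) We have $\mathcal E(f)\le\sqrt d\,(1-\rho_{\mathcal T})/\min(\delta_0,r_f)$.*

*Proof.* See Appendix A. ∎

We use one recent result without proof.

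**Theorem 2.3 (Goujon, 2026; Murari et al., 2026).** *Every 1-Lipschitz map between finite-dimensional Euclidean spaces can be approximated, uniformly on any compact set, by ReLU networks whose matrices all have spectral norm at most one.*

## 3. Bounds for the expected error

Everything in this section is governed by the effect of a single ReLU on oscillations. Let $g:\mathbb R\to\mathbb R^w$ be continuous and piecewise linear, with finitely many pieces, and constant near $+\infty$ and near $-\infty$. With $\hat g(\xi)=\int g(x)e^{-i\xi x}dx$, define
$$Q_s(g)=\frac1{2\pi}\int|\xi|^{2s}\,\|\widehat{g'}(\xi)\|^2\,d\xi,\qquad0<s<\tfrac12.$$

**Proposition 3.1 (Effect of one ReLU).** *For scalar $g$, we have $Q_s(g_+)\le Q_s(g)/\cos^2(\pi s)$. Consequently, for every such curve $\gamma:\mathbb R\to\mathbb R^d$ and every network of depth $l$,*
$$Q_s(F\circ\gamma)\le\Lambda_f^2\cos^{-2l}(\pi s)\,Q_s(\gamma).\tag{3}$$

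*Proof.* See Appendix B. ∎

Truncation is known to be bounded on these Sobolev spaces (Bourdaud and Meyer, 1991). We need the value of the constant, and in particular that it is $1+O(s^2)$. Optimizing over $s$ produces the quantity
$$\Psi_l(r)=\frac{\ln^2(1/r)}{2\pi^2l}.$$
The first consequence is a limit on the certified radius.

**Theorem 3.2 (Upper bound of the radius).** *For $0<\delta<1/2$ there is a single label set with $\delta_{\mathcal T}=\delta$ on which every network of depth $l$, of any width, satisfies*
$$r_f\le\frac\delta2\cdot\frac{\delta^s\cos^{-l}(\pi s)}{\sqrt{(1-2s)(1-2\delta)}}\qquad\text{for all }0<s<\tfrac12.$$

*Proof.* See Appendix C. ∎

The next theorem shows that the same radius is asymptotically attainable on every training set.

**Theorem 3.3 (Lower bound of the radius).** *For $0<\epsilon\le1/2$ there is $C=C(d,K,\epsilon)$ with the following property. If $\mathcal T$ is single label and $l\ge C(1+|\ln\delta_{\mathcal T}|)$, then some network of depth $l$ and hidden widths at most $n(n+1)$ has*
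$$r_f\ge\frac{1-\epsilon}2\,e^{-(1+\epsilon)\Psi_l(\delta_{\mathcal T})}\,\delta_{\mathcal T}.$$

*Proof.* See Appendix D. ∎

We now come to the main theorem. Define the best certifiable constant by
$$\kappa_l^*(\delta)=\inf_{\mathcal T:\ \delta_{\mathcal T}=\delta}\ \sup_{f\text{ of depth }l}\ r_f/\delta,$$
where $\mathcal T$ ranges over all finite subsets of $D$ with all single labelings.

**Theorem 3.4 (Error bound without a smoothness assumption).** *For $0<\epsilon\le1/2$ there is $C=C(d,K,\epsilon)$ such that the following holds. Let $\mathcal T$ be single label, and let*
$$l\ge C(1+|\ln\delta_{\mathcal T}|),\quad w\ge n(n+1),\quad\kappa=\frac{1-\epsilon}2e^{-(1+\epsilon)\Psi_l(\delta_{\mathcal T})},\quad\Lambda\ge\frac{2\ln(4nK)}{\epsilon\kappa\delta_{\mathcal T}}.$$
*Among the networks of depth $l$ and width $w$ with $\Lambda_f\le\Lambda$, let $f$ be any one whose mean loss is at most twice the infimum. Then:*

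*(i) $L_f^{max}<\ln2$ and $r_f\ge\kappa\delta_{\mathcal T}$.*

*(ii) The bound (2) holds with this $\kappa$. In particular, $\mathcal E(f)\to0$ as $\rho_{\mathcal T}\to1$.*

*(iii) The constant in (i) is asymptotically optimal. For fixed $d$ and $K$, if $\delta\to0$ and $l/\ln(1/\delta)\to\infty$, then*
$$\kappa_l^*(\delta)=\big(\tfrac12+o(1)\big)\,e^{-(1+o(1))\Psi_l(\delta)}.$$

*Proof.* See Appendix E. ∎

By Proposition 2.2(i), rescaling the logits of $f$ makes (1) itself hold, with constant $\kappa/\ln(3K)$. The rescaling does not change any prediction.

Inequality (3) also improves the error bound, however the network was trained. For $0<t\le1$, let
$$\theta_l(t)=\min_{0\le s\le1/4}t^{s(1-2s)}\cos^{-l}(\pi s)\in[t^{1/8},1].$$
This function is nondecreasing in $t$ and $l$. If $l/\ln(1/t)\to\infty$, then $\theta_l(t)=e^{-(1+o(1))\Psi_l(t)}$. To see this, take $s=\ln(1/t)/(\pi^2l)$ for the upper bound, and use $-\ln\cos x\ge x^2/2$ for the lower bound.

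To include data of low intrinsic dimension, suppose that $\mu$ is carried by the image of a $B$-Lipschitz $C^2$ map $\psi:[0,1]^m\to D$ with $\|\partial_1^2\psi\|\le B$. The choice $m=d$, $B=1$ is always available.

**Theorem 3.5 (Error bound for arbitrary networks).** *Fix $l$, and draw $x_1,\dots,x_n$ independently from $\mu$. With probability at least $1-\eta$, every network of depth $l$, of any width, satisfies for every $0<r\le B$*
$$\mathcal E(f)\le\hat e_r+\sqrt{2\hat e_rU}+2U,\qquad U=\frac1n\left[C\Big(\frac{6\sqrt mB}r\Big)^m\theta\ln\frac{eK}\theta+\ln\frac1\eta\right].$$
*Here $\hat e_r$ is the fraction of training points with $M(x_i)<r$, $\theta=\theta_l(r/B)$, and $C$ is an absolute constant.*

*Proof.* See Appendix F. ∎

**Theorem 3.6 (Lower bound of the error).** *Let $K=2$, $0<\epsilon\le1/2$, $0<r\le1/8$ and $l\ge C(d,\epsilon)\ln(1/r)$. For every $n$ and every learning algorithm there is a problem $(\mu,tag)$ such that some network of depth $l$ has $M\ge r$ on the support of $\mu$, while the mean error of the algorithm is at least*
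$$\frac1{16}\min\left\{1,\ \frac{(4r)^{-d}\,e^{-(1+\epsilon)d\,\Psi_l(r)}}n\right\}.$$

*Proof.* See Appendix G. ∎

**Remark 3.7.** The last two theorems compare with earlier bounds as follows.

- Theorem 3.5 involves neither $\delta_0$, nor $\kappa$, nor the maximum loss.
- Suppose that $\mu$ has density at most $A$. Then $\mu\{\operatorname{dist}(\cdot,\mathcal T)<t\}\le nA(2t)^d$, so $\sqrt d(1-\rho_{\mathcal T})\ge\frac14(2nA)^{-1/d}$. For $0<r_f\le1$ and $\theta=\theta_l(r_f)$, Theorem 3.5 therefore gives
$$\mathcal E(f)\le C_dA\left(\frac{\sqrt d(1-\rho_{\mathcal T})}{r_f}\right)^d\theta\ln\frac{eK}\theta+\frac{2\ln(1/\eta)}n.$$
The power $d$, in place of the first power in (2), is what covering arguments for Lipschitz classifiers already give. The new gain is the factor involving $\theta$.
- For fixed $K$ and $r\to0$, that factor tends to zero when $l=o(\ln^2(1/r))$. When $l\ge\tau\ln^2(1/r)$ for a fixed $\tau>0$, Theorem 3.6 shows that the order $\min(1,r^{-d}/n)$ cannot be improved.

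## 4. Discussion

The constant $2\pi^2$ has a simple origin. Appendix D shows that one wide ReLU layer can multiply the frequencies in a hidden representation by $e^v$, while losing a fraction of about $v^2/(2\pi^2)$ of its slope. Proposition 3.1 rules out a better exchange rate. Separating classes at distance $\delta$ requires a total shift of $\ln(1/\delta)$, and spreading it over $l$ layers costs the factor $e^{-\Psi_l(\delta)}$.

The results have several limits. Theorem 3.4 concerns global near-minimizers, and we do not prove that gradient descent finds them. Its constant $C$ comes from compactness and is not explicit. The optimality of $\kappa$ refers to the certified radius, while the true modulus $\delta_f$ may be larger. Finally, the coefficients of $\Psi_l$ in Theorems 3.5 and 3.6 agree for $d=1$, but differ by the factor $d$ in general. We have not closed that gap.

## 5. Conclusion

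For deep ReLU networks trained under a spectral norm constraint, the cover-complexity bound holds without a smoothness assumption, and its best certifiable constant is asymptotically $\frac12e^{-\Psi_l(\delta)}$. The squared logarithm of the inverse radius is also the depth below which spectral norms alone guarantee more than Lipschitz continuity does.

## Appendix A. Proof of Proposition 2.2

Let $\gamma=\sqrt2\Lambda_fr_f$ be the smallest logit margin on $\mathcal T$. Then
$$\frac1{1+(K-1)e^{-\gamma}}\le e^{-L_f^{max}}\le\frac1{1+e^{-\gamma}}\le\frac12+\frac\gamma4.$$
The upper bound gives $\Delta_f\le r_f$. Rescale $F$ so that $\gamma=\ln(3K)$, which leaves $r_f$ unchanged. Then $e^{-L_f^{max}}\ge3/4$, and $\Delta_f\ge1/(\sqrt2\Lambda_f)=r_f/\ln(3K)$.

Part (ii) is the argument of Jin et al. If $\|x-x_i\|<\min(\delta_0,r_f)$, then $k(x_i)\in tag(x)$ and $M_{k(x_i)}(x)>0$. Now apply Markov's inequality to $\operatorname{dist}(x,\mathcal T)$. ∎

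## Appendix B. Proof of Proposition 3.1

Write $\sigma=1+s$, and let $Q_s(u,v)$ be the bilinear form of $Q_s$. In Steps 1 and 2, functions are Lipschitz, with compactly supported derivatives of bounded variation.

**Step 1: disjoint supports.** Suppose that $u$ vanishes to the left of some point and $v$ vanishes to the right of it. We claim that
$$Q_s(u,v)=\frac{\Gamma(2\sigma+1)\sin\pi s}\pi\iint\frac{u(x)v(y)}{|x-y|^{2\sigma+1}}\,dx\,dy.\tag{4}$$
Identities of this kind appear in Musina and Nazarov (2019). With $c_s=\Gamma(1+2s)\sin(\pi s)/\pi$, the standard difference formula and $u'v'=0$ give
$$Q_s(u,v)=\frac{c_s}2\iint\frac{(u'(x)-u'(y))(v'(x)-v'(y))}{|x-y|^{1+2s}}=-c_s\iint\frac{u'(x)v'(y)}{|x-y|^{1+2s}}.$$
The last integral converges absolutely because $s<1/2$. For $x>y$, insert
$$(x-y)^{-1-2s}=(1+2s)(2+2s)\int_x^\infty\!\!\int_{-\infty}^y(x'-y')^{-3-2s}\,dy'\,dx'.$$
Fubini's theorem then gives (4).

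**Step 2: a Hardy inequality.** For $I=(a,b)$ and $x\in\mathbb R$, put $\varrho_I(x)=|x-a||x-b|/(b-a)$. For a half-line $I$, let $\varrho_I$ be the distance to its endpoint. If $u$ vanishes outside $I$, then
$$Q_s(u)\ge\frac{\Gamma(\sigma+\frac12)^2}\pi\int_Iu^2\varrho_I^{-2\sigma}.\tag{5}$$

For $I=(0,\infty)$ this is classical (Hardy et al., 1952). Let $\varphi$ be the convolution of the measure $u''$ with $x_+^{-s}/\Gamma(1-s)$. It is supported in $[0,\infty)$, and $\hat\varphi=(i\xi)^s\widehat{u'}$, so $\|\varphi\|_2^2=Q_s(u)$. The function $u$ is its fractional integral of order $\sigma$:
$$x^{-\sigma}u(x)=\frac1{\Gamma(\sigma)}\int_0^1(1-t)^{\sigma-1}\varphi(tx)\,dt.$$
By Minkowski's inequality, the $L^2$ norm of this expression is at most $\sqrt\pi\,\|\varphi\|_2/\Gamma(\sigma+\frac12)$.

We pass to $I=(0,b)$ by inversion, as Loss and Sloane (2010) do for lower orders. For $u\in C_c^\infty(I)$, let $\tilde u(y)=y^{2\sigma-1}u(1/y)$ on $(1/b,\infty)$, extended by zero. Then
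$$\int|\xi|^{2\sigma}|\hat u|^2=\int|\xi|^{2\sigma}|\hat{\tilde u}|^2.$$
Indeed, for $-\frac12<\sigma<0$ this is a change of variables in $\iint u(x)u(y)|x-y|^{-1-2\sigma}$, and both sides are real analytic in $\sigma>-\frac12$. Also,
$$\int\tilde u(y)^2(y-1/b)^{-2\sigma}dy=\int u^2\varrho_I^{-2\sigma}.$$
Thus the half-line case gives (5) for smooth $u$. For general $u$, shrink its support slightly by a dilation, mollify, and use Fatou's lemma.

**Step 3: a kernel integral.** For $x\in I$,
$$\int_{I^c}\frac{\varrho_I(y)^{\sigma-1/2}}{|x-y|^{2\sigma+1}}\,dy=\frac{\Gamma(\sigma+\frac12)^2}{\Gamma(2\sigma+1)}\,\varrho_I(x)^{-\sigma-1/2}.\tag{6}$$
For a half-line this is the beta integral. For $I=(0,b)$, put $X=1/x-1/b$ and $Y=1/b-1/y$. Then $Y$ ranges over $(0,\infty)$, and
$$\varrho_I(x)=x^2X,\quad\varrho_I(y)=y^2Y,\quad|x-y|=|xy|(X+Y),\quad dy=y^2dY.$$
The powers of $|y|$ cancel, leaving the same beta integral.

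**Step 4: conclusion.** We may assume that $g$ takes both signs. Write $g=u-v$ with $u=g_+$. The set $\{g\ne0\}$ has finitely many components. Define $\varrho=\varrho_I$ on each component $I$. By (4), the restrictions of $u$ to different components have nonnegative inner products, and likewise for $v$. Hence (5) gives
$$Q_s(u)\ge\frac{\Gamma(\sigma+\frac12)^2}\pi\int u^2\varrho^{-2\sigma},$$
and the same for $v$.

If $y$ lies in a component other than $I$, then $\varrho(y)\le\operatorname{dist}(y,I)\le\varrho_I(y)$. Apply Cauchy–Schwarz on $\{u>0\}\times\{v>0\}$ with the weight $(\varrho(y)/\varrho(x))^{\sigma-1/2}$ and its reciprocal. By (6),
$$\iint\frac{u(x)v(y)}{|x-y|^{2\sigma+1}}\le\frac{\Gamma(\sigma+\frac12)^2}{\Gamma(2\sigma+1)}\Big(\int u^2\varrho^{-2\sigma}\Big)^{1/2}\Big(\int v^2\varrho^{-2\sigma}\Big)^{1/2}.$$
Summing (4) over pairs of components now gives $Q_s(u,v)\le\sin(\pi s)\sqrt{Q_s(u)Q_s(v)}$. Therefore
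$$Q_s(g)=Q_s(u)+Q_s(v)-2Q_s(u,v)\ge\cos^2(\pi s)\,Q_s(u).$$
Finally, $Q_s$ is additive over coordinates, and $Q_s(Wg+b)\le\|W\|_2^2Q_s(g)$. Induction over the layers proves (3). ∎

## Appendix C. Proof of Theorem 3.2

Let $N=2\lfloor1/(2\delta)\rfloor$. Give the points $j\delta e_1$, $0\le j\le N$, the labels $1,2,1,\dots$. Put $\gamma(t)=\min(t_+,1)e_1$ and $g=(F_1-F_2)\circ\gamma/(\sqrt2\Lambda_f)$. The difference formula in Appendix B gives
$$Q_s(\gamma)=\frac{c_s}{s(1-2s)}\le\frac1{1-2s}.$$
By (3), $Q_s(g)\le\cos^{-2l}(\pi s)/(1-2s)$.

Let $\varphi=(-1)^j$ on $((j-1)\delta,j\delta)$ for $1\le j\le N$, and $\varphi=0$ elsewhere. Then $\int g'\varphi\ge2Nr_f$. The primitive $\Phi$ of $\varphi$ is supported in $[0,N\delta]$ and bounded by $\delta$. Hölder's inequality gives
$$\frac1{2\pi}\int|\xi|^{-2s}|\hat\varphi|^2\le\|\varphi\|_2^{2-2s}\|\Phi\|_2^{2s}\le N\delta^{1+2s}.$$
Thus $2Nr_f\le(Q_s(g)N\delta^{1+2s})^{1/2}$. Since $N\delta\ge1-2\delta$, the theorem follows. ∎

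## Appendix D. Proof of Theorem 3.3

We use almost all the layers to produce features that oscillate at frequency of order $1/\delta_{\mathcal T}$. A bounded number of further layers then reads off the labels.

### D.1. Rules for combining networks

All Hilbert spaces are regarded as real. For a map $G$ from a subset of a Hilbert space to a Hilbert space, write $G\in\mathcal N(k,c)$ if, on every finite subset of its domain, $G$ is a limit of ReLU networks with $k$ hidden layers of finite width and product of operator norms at most $c$. We call $c$ the *cost*. By positive homogeneity, the cost can be distributed among the layers at will. We use four rules.

**(a)** Composition adds the numbers of layers and multiplies the costs. Layers can be added at no cost, using large biases. The class $\mathcal N(k,c)$ is closed under pointwise limits and dilations $G\mapsto aG(\cdot/a)$.

**(b)** Let $G_j\in\mathcal N(k,c_j)$ be finitely many maps. With $k$ layers, $(x_j)\mapsto(G_j(x_j))$ has cost $\max c_j$, and $x\mapsto(G_j(x))$ has cost $(\sum c_j^2)^{1/2}$. Both follow from block matrices. The sum $\sum G_j$ has cost $\sum c_j$: first form $(G_j/\sqrt{c_j})$, then apply $(y_j)\mapsto\sum\sqrt{c_j}y_j$.

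**(c)** If $G\in\mathcal N(k,c)$ is defined on an interval, then $\varphi\mapsto G\circ\varphi$ is in $\mathcal N(k,c)$ as a map between $L^2$ spaces, provided that the measure is finite or $G(0)=0$. For simple functions on a common partition this follows from (a) and (b). The general case follows by approximation, since all the maps are $c$-Lipschitz.

**(d)** Two indexed families of points with the same mutual distances are carried to each other by affine maps of norm at most one.

We also need a uniform form of Theorem 2.3.

**Lemma D.1.** *Fix two finite-dimensional Euclidean balls and $\beta>0$. There is $k$ such that every 1-Lipschitz map from a subset of the first ball into the second is uniformly within $\beta$ of a network with $k$ hidden layers and cost at most one.*

*Proof.* Extend the maps to the first ball by Kirszbraun's theorem. The extensions have a finite $\beta/2$-net by the Arzelà–Ascoli theorem. Apply Theorem 2.3 to each member of the net. ∎

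### D.2. One layer raises the frequency

Put $\phi_\xi(x)=(e^{i\xi x}-1)/\xi$. For an integrable function $\nu\ge0$, define the curve
$$H_\nu(x)=\big[t\mapsto\sqrt{\nu(t)}\,\phi_{e^t}(x)\big]\in L^2(\mathbb R;\mathbb C).$$
These are screw lines in the sense of von Neumann and Schoenberg (1941), with $t$ the logarithm of the frequency. Write $\nu\to\nu_1$ if the map $H_\nu(x)\mapsto H_{\nu_1}(x)$ belongs to $\mathcal N(1,1)$. This relation is preserved if we increase $\nu$ or decrease $\nu_1$, since multiplication by a function bounded by one is a contraction. By (b) and (d), it is also preserved if we add the same nonnegative function to both.

**Lemma D.2.** *For each $0<P<\pi$ there are $\zeta,v_0>0$ and a probability density $\nu(t)=O(e^{-\zeta|t|})$ such that*
$$\nu\to(1-v^2/P^2)\,\nu(\cdot-v)\qquad\text{for }0<v\le v_0.$$
*The same holds for all translates and positive multiples of $\nu$.*

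*Proof.* For real $u,w\in C_c^\infty$, let
$$A_{u,w}(t)=\pi^{-1}e^{3t}\operatorname{Re}\big(\hat u(e^t)\overline{\hat w(e^t)}\big),\qquad A_u=A_{u,u}.$$
Then $\int A_{u,w}=\int u'w'$ and $\int e^{2st}A_{u,w}(t)\,dt=Q_s(u,w)$.

Suppose that $g,g_+\in C_c^\infty$, and let $\lambda\ge0$ be integrable with compact support. By Plancherel's theorem, the curve
$$x\mapsto\big[(b,\tau)\mapsto e^{-\tau}g(e^\tau x+b)\big]\in L^2(db\,\lambda(\tau)d\tau)$$
has the same mutual distances as $H_{A_g*\lambda}$. A pointwise ReLU replaces $g$ by $g_+$. Rules (c) and (d) give
$$A_g*\lambda\to A_{g_+}*\lambda.\tag{7}$$
By truncation and a pointwise limit, (7) holds for all integrable $\lambda\ge0$.

Choose $0\le u\in C_c^\infty(0,\infty)$ with $\|u'\|_2=1$ and
$$P_1:=2\iint\frac{u(x)u(y)}{(x+y)^3}\,dx\,dy>P.$$
To see that this is possible, take $\sqrt x\,\chi(R^{-1}\ln x)$ with $0\le\chi\in C_c^\infty$ and $\|\chi\|_2=1$. As $R\to\infty$, the squared norm of its derivative is asymptotic to $R/4$. The double integral is asymptotic to $R\int(2\cosh(t/2))^{-3}dt=\pi R/8$. After normalization, $P_1\to\pi$.

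Let $w(x)=u(-x)$ and $J(t)=2\int_t^\infty A_{u,w}$. Since $\int A_{u,w}=0$, both $J$ and $A_u$ are $O(e^{-3|t|})$. Dividing (4) by $s$ and letting $s\downarrow0$ gives
$$\int J=2\int tA_{u,w}(t)\,dt=P_1.$$

Take $\lambda(t)=\operatorname{sech}(\zeta t)$ and $\nu=J*\lambda/P$. We have $|\lambda'|\le\zeta\lambda$, $|\lambda''|\le\zeta^2\lambda$, and $e^{-\zeta|\tau|}\le\lambda(t-\tau)/\lambda(t)\le e^{\zeta|\tau|}$. Hence, uniformly on $\mathbb R$ as $\zeta\to0$,
$$A_u*\lambda=(1+O(\zeta))\lambda,\quad\nu=(P_1/P+O(\zeta))\lambda,\quad\nu'=O(\zeta)\lambda,\quad\nu''=O(\zeta^2)\lambda.\tag{8}$$

Put $g=u-(v/P)w$. Then $g_+=u$. Since $A_w=A_u$ and $J'=-2A_{u,w}$,
$$A_g*\lambda=(1+v^2/P^2)\,A_u*\lambda+v\nu'.$$
By (8), this is at most $\nu$ for small $\zeta$ and $v$. Add $\nu-A_g*\lambda$ to both sides of (7) to get
$$\nu\to\nu-v\nu'-\frac{v^2}{P^2}A_u*\lambda.$$
By Taylor's formula and (8), for $v\le1$ the right side equals
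$$\nu(t-v)-\frac{v^2}{P^2}(1+O(\zeta))\lambda(t).$$
Also $\nu(t-v)=(P_1/P+O(\zeta))\lambda(t)$, with $P_1/P>1$. For small $\zeta$, the right side is therefore at least $(1-v^2/P^2)\nu(t-v)$. The same argument applies to translates and multiples of $\lambda$, so we may normalize $\nu$. ∎

### D.3. From the input to high frequencies

**Lemma D.3.** *For $0<\beta<1/2$ there are a probability density $\nu$ and $C_1=C_1(d,\beta)\ge1$ with the following property. If $L\ge C_1$ and $k\ge C_1L$, then some network with $k$ hidden layers and cost at most one is within $3e^{-3L}$ of $aH_{\nu(\cdot-L)}$ on $[0,d]$, where*
$$a=(1-\beta)\exp\Big(-(1+\beta)\frac{L^2}{2\pi^2k}\Big).$$

*Proof.* Choose $P<\pi$ with $\pi^2/P^2<1+\beta$, and take $\nu,\zeta,v_0$ from Lemma D.2. We first build a starting curve.

*The absolute value.* For $m\ge2$ we have $|\cdot|\in\mathcal N(2m,e^{3/m})$. Embed the line as the horizontal axis of the plane, and let $\alpha=\pi/(2m)$. Project successively onto the half-planes with polar angles $[j\alpha,j\alpha+\pi]$, $j=1,\dots,m$, and then onto those with angles $[-j\alpha,\pi-j\alpha]$, $j=1,\dots,m$. Each projection is in $\mathcal N(1,1)$. It fixes one half of the bent line, and turns the other half by $\alpha$ while scaling it by $\cos\alpha$. The result is $(0,|x|\cos^m\alpha)$, and $\cos^m\alpha\ge e^{-m\alpha^2}\ge e^{-3/m}$.

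*A single frequency.* On $[0,R]$,
$$\phi_\xi(x)=ix-\int_0^R\xi e^{i\xi b}(x-b)_+\,db,$$
so $\phi_\xi\in\mathcal N(1,1+R\xi)$ by (a) and (b). For large $\xi$ we fold the domain first, as in Montúfar et al. (2014). Let $h=2\pi/\xi$ and $p=\lceil\log_2(1+d\xi)\rceil$. The maps $x\mapsto|x-2^jh|$, $j=p-1,\dots,0$, send $[0,d+h]$ into $[0,h]$ and preserve $\cos\xi x$. Moreover, $\sin\xi x=\cos\xi(x+3h/4)$. Thus, on $[0,d]$, the map $\phi_\xi$ needs at most $2mp+1$ layers at cost
$$c(\xi)=\min\{1+d\xi,\ 50(1+d\xi)^{5/m}\}.$$

*The starting curve.* Fix $m>\max(2,10/\zeta)$. By dominated convergence, there is $t_0>0$ such that $\nu_0=\nu(\cdot+t_0)$ satisfies
$$\int c(e^t)^2\nu_0(t)\,dt<(1-\beta)^{-2}.$$
Let $\bar\nu_0=\nu_0\mathbf 1_{t\le3L}$. Approximating the frequency by step functions and using (b), we obtain $(1-\beta)H_{\bar\nu_0}\in\mathcal N(k_1,1)$ with $k_1=O(L)$. Since $|\phi_\xi|\le2/\xi$, we also have $\|H_{\bar\nu_0}(x)-H_{\nu_0}(x)\|\le2e^{-3L}$.

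*The shift.* Apply Lemma D.2 a total of $k-k_1$ times, with $v=(L+t_0)/(k-k_1)$. For large $C_1$ we have $v\le v_0$ and
$$(1-\beta)(1-v^2/P^2)^{(k-k_1)/2}\ge a.$$
So the map $(1-\beta)H_{\nu_0}(x)\mapsto aH_{\nu(\cdot-L)}(x)$ is in $\mathcal N(k-k_1,1)$. Approximate both stages by networks on a sufficiently fine finite subset of $[0,d]$, and compose them. All the maps are 1-Lipschitz, so the total error on $[0,d]$ is at most $3e^{-3L}$. ∎

### D.4. Reading off the labels

Fix $0<\beta<1/10$ and write $\delta=\delta_{\mathcal T}$. Let $\varpi$ be the measure that has mass $1-\beta$ at each coordinate vector of $\mathbb R^d$, plus $\beta/d$ times Lebesgue measure on $[0,1]^d$. Its total mass is at most $d$. The linear map $x\mapsto[\omega\mapsto\omega\cdot x]$ is a contraction into $L^2(\varpi)$, and $\omega\cdot x\in[0,d]$ for $x\in D$. Define
$$\Theta_\xi(x)=[\omega\mapsto\phi_\xi(\omega\cdot x)]\in L^2(\varpi;\mathbb C).$$

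**Lemma D.4.** *There is $b_0=b_0(d,\beta)\in(0,1)$ such that, for each $0<b_1<b_0$, some $k_0=k_0(d,K,\beta,b_1)$ has the following property. If $b_1\le\xi\delta\le b_0$, then a network $G_\xi$ with $k_0$ hidden layers and cost at most one satisfies*
$$\big\|G_\xi(\Theta_\xi(x))-\delta e_{k(x)}/\sqrt2\big\|\le4\beta\delta\qquad(x\in\mathcal T).$$

*Proof.* Up to an isometry, $\Theta_\xi=(\sqrt{1-\beta}\,\Pi,\sqrt{\beta/d}\,E)$, where
$$\Pi(x)=(e^{i\xi x_j}/\xi)_{j\le d},\qquad E(x)=[\omega\mapsto e^{i\xi\omega\cdot x}/\xi]\in L^2([0,1]^d).$$
Let $h=2\pi/\xi$. The map $E$ is $\sqrt d$-Lipschitz. On each translate of $h\mathbb Z^d$, its values are orthogonal and have length $1/\xi$. For small $b_0$, the formula for a chord of a circle gives
$$\|\Pi(x)-\Pi(y)\|\ge\sqrt{1-\beta}\,\min\{\delta,\operatorname{dist}(x-y,h\mathbb Z^d)\}.\tag{9}$$

Put $\varrho=1/(10\sqrt d\,\xi)$, and take $b_0$ so small that $\delta\le\varrho$. Choose a finite set $U$, of size depending only on $d$, such that every point is within $\varrho$ of $U+h\mathbb Z^d$. Let $Y$ be a $\beta\delta$-net of the closed ball of radius $2\varrho$ about zero, of size bounded in terms of $d,\beta,b_1$. Define the *pattern* of a point $z$ by
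$$\chi(z)=\{(q,k):q\in Y,\text{ and a training point of class }k\text{ is within }\beta\delta\text{ of }z+q\}.$$
There are at most $2^{K|Y|}$ patterns. Assign orthonormal vectors $e_\chi$ to them.

For $u\in U$, let $Z_u$ be the set of points of $u+h\mathbb Z^d$ within $2\varrho$ of $D$. Assign to them distinct columns $s_z\in\{\pm N^{-1/2}\}^N$ of a normalized Hadamard matrix. A linear contraction sends $E(z)$ to $\xi^{-1}e_{\chi(z)}\otimes s_z$. Applying $|\cdot|/2\in\mathcal N(1,1)$ to each coordinate removes the signs, and one more linear contraction removes the second tensor factor. We obtain $S_u\in\mathcal N(1,1)$ with
$$S_u(0)=0,\qquad S_u(E(z))=e_{\chi(z)}/(2\xi)\quad(z\in Z_u).$$
By (a) and (b), one layer of cost one takes $\Theta_\xi(x)$ to
$$R(x)=\Big(\sqrt{1-\beta}\,\Pi(x),\ \sqrt{\beta/(d|U|)}\,\big(S_u(E(x))\big)_{u\in U}\Big).$$

We claim that $\|R(x)-R(y)\|\ge(1-3\beta)\delta$ for training points with different labels. If $\operatorname{dist}(x-y,h\mathbb Z^d)\ge(1-2\beta)\delta$, this follows from (9). Otherwise, choose $v\in h\mathbb Z^d$ with $\|y-v-x\|<(1-2\beta)\delta$, and choose $u$ and $z\in Z_u$ with $\|x-z\|\le\varrho$. Then $\|y-z-v\|\le2\varrho$. So $z+v\in Z_u$, and some $q\in Y$ satisfies $\|y-z-v-q\|\le\beta\delta$. Thus $(q,k(y))\in\chi(z+v)$.

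If this pair also belonged to $\chi(z)$, a training point of class $k(y)$ would lie within $2\beta\delta$ of $y-v$. Its distance from $x$ would be less than $\delta$, which is impossible. The two patterns therefore differ, and
$$\|S_u(E(x))-S_u(E(y))\|\ge\frac1{\sqrt2\,\xi}-3\sqrt d\,\varrho\ge\frac1{3\xi}.$$
This proves the claim if $b_0\le\frac13\sqrt{\beta/(d|U|)}$.

It follows that $R(x)/\delta\mapsto(1-3\beta)e_{k(x)}/\sqrt2$ is a well-defined 1-Lipschitz map on the image of $\mathcal T$. Its domain lies in a ball whose radius and dimension are bounded in terms of $d,K,\beta,b_1$. Apply Lemma D.1 and dilate by $\delta$. ∎

### D.5. Completion of the proof

Take $\beta=\epsilon/13$, and let $\nu$ be given by Lemma D.3. Choose $W>0$ with $\int_{-W}^W\nu\ge1-\beta$. Put $b_1=e^{-2W}b_0$, and define $L$ by $e^{L+W}\delta=b_0$. In particular, $L\le\ln(1/\delta)$.

If $\delta$ is bounded below by a constant depending on $d,K,\epsilon$, apply Lemma D.1 directly to the 1-Lipschitz map $x\mapsto\delta e_{k(x)}/\sqrt2$ on $\mathcal T$. This gives $r_f\ge(1-\epsilon)\delta/2$ at bounded depth. We may therefore assume that $L$ is large.

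Apply Lemma D.3 with $k=l-1-k_0$ to all the scalar inputs $\omega\cdot x$, using (c). At cost one, and with error at most $3\sqrt d\,e^{-3L}$, we obtain
$$x\mapsto[t\mapsto a\Theta_{e^t}(x)]\in L^2\big(\nu(t-L)dt;\,L^2(\varpi)\big).$$
Divide $[L-W,L+W]$ into short intervals. Let $p_j$ be their masses, and let $\ln\xi_j$ be their midpoints. Averaging over these intervals is a contraction, and gives $(a\sqrt{p_j}\,\Theta_{\xi_j}(x))_j$ up to an arbitrarily small error. Apply a dilation of $G_{\xi_j}$ to block $j$, and then the contraction $(y_j)\mapsto\sum\sqrt{p_j}y_j$. Apart from the earlier errors, the output is
$$a\sum_jp_jG_{\xi_j}(\Theta_{\xi_j}(x)),$$
which is within $5\beta a\delta$ of $a\delta e_{k(x)}/\sqrt2$ on $\mathcal T$.

Since $a\ge e^{-L}/2$ and $\delta=b_0e^{-W-L}$, the earlier errors total less than $\beta a\delta$ for large $L$. We obtain a network of depth $l$ with $\Lambda_f\le1$ and
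$$r_f\ge\Big(\frac12-6\beta\Big)a\delta\ge\frac{1-\epsilon}2e^{-(1+\epsilon)\Psi_l(\delta)}\delta,$$
provided that $C$ is large enough for $(1+\beta)/k\le(1+\epsilon)/l$.

It remains to reduce the width. In a given hidden layer, let $z_j\in\mathbb R^n$ list the inputs of neuron $j$ on $\mathcal T$. The pairs $(z_jz_j^\top,(z_j)_+(z_j)_+^\top)$ lie in a space of dimension $n(n+1)$. By Carathéodory's theorem, their sum is a combination of at most $n(n+1)$ of them, with coefficients $c_j^2$, $c_j\ge0$. Replace the layer by neurons with inputs $c_jz_j$. The Gram matrices of the training points, before and after the ReLU, are unchanged. By (d), the change can be absorbed into the two adjacent affine maps without increasing their norms. Doing this in every layer preserves the logits on $\mathcal T$. ∎

## Appendix E. Proof of Theorem 3.4

We pass from small loss to large margin in the usual way (Rosset et al., 2003). Theorem 3.3 with $\epsilon/2$ gives a network $g$ with $r_g\ge(1+\epsilon/2)\kappa\delta_{\mathcal T}$. Pad it to width $w$, and rescale its logits so that $\Lambda_g=\Lambda$. Then $L_g\le Ke^{-\sqrt2\Lambda r_g}$. By the choice of $\Lambda$, the loss of $f$ at each training point is at most
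$$2nL_g\le u:=\tfrac12e^{-\sqrt2\Lambda\kappa\delta_{\mathcal T}}<\ln2.$$
At a point with logit margin $\gamma$, the loss is at least $\ln(1+e^{-\gamma})$. Hence $e^{-\gamma}\le e^u-1\le2u$, so $\gamma\ge\sqrt2\Lambda\kappa\delta_{\mathcal T}$. Since $\Lambda_f\le\Lambda$, this proves (i).

Proposition 2.2(ii) gives (2). Its denominator stays away from zero because $\delta_0\le\delta_{\mathcal T}\le\sqrt d$. This proves (ii).

The lower bound in (iii) is Theorem 3.3, with $\epsilon$ tending to zero slowly. For the upper bound, take $s=\ln(1/\delta)/(\pi^2l)\to0$ in Theorem 3.2, and use $-\ln\cos\pi s=\pi^2s^2/2+O(s^4)$. ∎

## Appendix F. Proof of Theorem 3.5

Here $C$ denotes absolute constants. Fix $r$, and put $t=r/B$, $\theta=\theta_l(t)$ and $N=\lceil2\sqrt m/t\rceil$. Divide $[0,1]^m$ into $N^m$ equal cubes. The image of each cube under $\psi$ is within $r/4$ of the image of its center. Arrange the cubes into $N^{m-1}$ rows in the first coordinate direction.

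**Step 1: few changes along a row.** Let $\gamma$ be the polygonal curve through the images of the centers in a row, at parameters $(j-\frac12)/N$, extended by constants. Its derivative is bounded by $B$ and has total variation at most $3B$. Hence $\|\widehat{\gamma'}(\xi)\|\le B\min(1,3/|\xi|)$, and $Q_s(\gamma)\le CB^2$ for $0<s\le1/4$. The map $G=F\circ\gamma/(B\Lambda_f)$ is 1-Lipschitz, and (3) gives $Q_s(G)\le C\cos^{-2l}(\pi s)$.

Put $q=t/2$. A *chain of length $p$* consists of $0\le t_0<\dots<t_p\le1$ and labels $k_0,\dots,k_p$ such that
$$\langle e_{k_i}-e_{k_{i-1}},\,G(t_i)-G(t_{i-1})\rangle\ge\sqrt2\,q\qquad(1\le i\le p).$$
We claim that $p\le C\theta/t$.

Divide $[0,1]$ into $P$ equal intervals $I$, and let $v_I$ be the mean of $G'$ on $I$. By Plancherel's theorem and $|e^{ix}-1|^2\le4|x|^{2s}$,
$$V:=\sum_I\int_I\|G'-v_I\|^2\le P\int_0^{1/P}\|G'(\cdot+h)-G'\|_2^2\,dh\le4P^{-2s}Q_s(G).$$
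All but at most $P$ steps of the chain lie inside a single closed interval $I$. For these steps, write $h_i=t_i-t_{i-1}$ and $G(t_i)-G(t_{i-1})=h_i(v_I+z_i)$. Jensen's inequality gives $\sum h_i\|z_i\|^2\le V$, and the chain condition gives
$$\sqrt2\,q/h_i\le(v_I)_{k_i}-(v_I)_{k_{i-1}}+\sqrt2\,\|z_i\|.$$
The steps inside one interval are consecutive, so the differences of coordinates of $v_I$ telescope to at most $\sqrt2$. With $S=\sum1/h_i$ over all these steps, we get $qS\le P+\sqrt{VS}$. Hence $S\le2P/q+V/q^2$. Their number is at most $\sqrt S$, because $\sum h_i\le1$. Thus
$$p\le P+\sqrt{2P/q}+\sqrt V/q.$$
Taking $P=\lceil q^{2s-1}\rceil$ gives $p\le Cq^{-1}q^{s(1-2s)}\cos^{-l}(\pi s)$. The claim follows by taking the infimum over $s$.

**Step 2: a small family of classifiers.** Evaluate the functions $M_k$ at the images of the centers. A *$k$-run* is a maximal block of consecutive cubes in a row with $M_k>r/4$, provided that it contains a cube with $M_k\ge3r/4$. Choose one such cube as its anchor. Different runs are disjoint.

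The anchors of consecutive runs with different labels form one step of a chain. Between consecutive runs with the same label $k$, some center has $M_k\le r/4$. That center, with its best competing label, gives two steps. By Step 1, each row therefore has at most $C\theta N$ runs.

Give the label $k$ to the cubes of each $k$-run, and the label $0$ to all other cubes. Each row, preceded by a $0$, is now a word with at most $C\theta N$ changes of letter. The number of such words is at most
$$\sum_{i\le C\theta N}\binom NiK^i\le(K/\theta)^{C\theta N}(1+\theta)^N.$$
Assign each point in the image of $\psi$ to the first cube whose image contains it. This turns the labeling into a classifier $g$, belonging to a family $\mathcal G_r$ that does not depend on $f$ or on the sample, with
$$\ln|\mathcal G_r|\le CN^m\theta\ln(eK/\theta).$$
Since $M_k$ is 1-Lipschitz,
$$M_k(x)\ge r\ \Longrightarrow\ g(x)=k\ \Longrightarrow\ M_k(x)>0.$$
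Let $e(g)=\mu\{g(x)\notin tag(x)\}$, and let $\hat e(g)$ be its empirical version. Then $\mathcal E(f)\le e(g)$ and $\hat e(g)\le\hat e_r$.

**Step 3: a union bound.** For fixed $g$ and $u>0$, the Chernoff bound gives $e(g)\le\hat e(g)+\sqrt{2e(g)u}$ with probability at least $1-e^{-nu}$. This inequality implies
$$e(g)\le\hat e(g)+\sqrt{2\hat e(g)u}+2u.$$
Apply it to all $g\in\mathcal G_{r_j}$, where $r_j=2^{-j}B$ and $j\ge0$, with $nu=\ln|\mathcal G_{r_j}|+\ln(2^{j+1}/\eta)$. The total failure probability is at most $\eta$. The term $(j+1)\ln2$ is absorbed into the bound on $\ln|\mathcal G_{r_j}|$, because $\theta_l(2^{-j})\ge2^{-j/8}$.

For general $r$, choose $r_j\le r<2r_j$. Then $\hat e_{r_j}\le\hat e_r$, and the corresponding $N$ is at most $6\sqrt mB/r$. Both $\theta_l$ and $\theta\mapsto\theta\ln(eK/\theta)$ are nondecreasing, which completes the proof. ∎

## Appendix G. Proof of Theorem 3.6

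Let $N=\lfloor e^{-(1+\epsilon)\Psi_l(r)}/(4r)\rfloor$. For large $C$ we have $N\ge1$. The grid $\{0,1/N,\dots,1\}^d$ has
$$S=(N+1)^d\ge(4r)^{-d}e^{-(1+\epsilon)d\Psi_l(r)}$$
points. Since $\Psi_l(1/N)\le\Psi_l(r)$, Theorem 3.3 realizes every nonconstant binary labeling of the grid with certified radius at least $r$. Constant labelings are realized by a large output bias. Each labeling extends to an admissible $tag$ by giving both labels to all points off the grid.

We finish with the argument of Ehrenfeucht et al. (1989). Give mass $p=\min(1/S,1/(2n))$ to each of $S-1$ grid points, and the remaining mass to the last one. Choose the labels independently and uniformly. Each of the first $S-1$ points is absent from the sample with probability $(1-p)^n\ge1/2$, and is then misclassified with probability at least $1/2$. The mean error is at least
$$\frac{(S-1)p}4\ge\frac1{16}\min(1,S/n),$$
so the same holds for some fixed labeling. ∎

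## References

Anil, C., Lucas, J., Grosse, R., 2019. Sorting out Lipschitz function approximation. ICML.

Ashlagi, Y., Livni, R., Moran, S., Waknine, T., 2026. Margin in abstract spaces. arXiv:2603.07221.

Bartlett, P., Foster, D., Telgarsky, M., 2017. Spectrally-normalized margin bounds for neural networks. NeurIPS.

Bourdaud, G., Meyer, Y., 1991. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal. 97.

*Depth bounds for 1-Lipschitz neural networks.* arXiv:2612.49038.

Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L., 1989. A general lower bound on the number of examples needed for learning. Inform. Comput. 82.

Golowich, N., Rakhlin, A., Shamir, O., 2018. Size-independent sample complexity of neural networks. COLT.

Gottlieb, L.-A., Kontorovich, A., Krauthgamer, R., 2014. Efficient classification for metric data. IEEE Trans. Inform. Theory 60.

Goujon, A., 2026. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

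Hardy, G. H., Littlewood, J. E., Pólya, G., 1952. Inequalities, 2nd ed. Cambridge University Press.

Hou, S., Kassraie, P., Kratsios, A., Krause, A., Rothfuss, J., 2023. Instance-dependent generalization bounds via optimal transport. JMLR 24.

Jin, P., Lu, L., Tang, Y., Karniadakis, G. E., 2019. Quantifying the generalization error in deep learning in terms of data distribution and neural network smoothness. arXiv:1905.11427.

Loss, M., Sloane, C., 2010. Hardy inequalities for fractional integrals on general domains. J. Funct. Anal. 259.

Maurer, A., 2022. Concentration of the missing mass in metric spaces. arXiv:2206.02012.

Montúfar, G., Pascanu, R., Cho, K., Bengio, Y., 2014. On the number of linear regions of deep neural networks. NeurIPS.

Murari, D., Furuya, T., Schönlieb, C.-B., 2026. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

Musina, R., Nazarov, A. I., 2019. A note on truncations in fractional Sobolev spaces. Bull. Math. Sci. 9.

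Neyshabur, B., Bhojanapalli, S., Srebro, N., 2018. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR.

Rosset, S., Zhu, J., Hastie, T., 2003. Margin maximizing loss functions. NeurIPS.

Sokolić, J., Giryes, R., Sapiro, G., Rodrigues, M., 2017. Robust large margin deep neural networks. IEEE Trans. Signal Process. 65.

Tsuzuku, Y., Sato, I., Sugiyama, M., 2018. Lipschitz-margin training: scalable certification of perturbation invariance for deep neural networks. NeurIPS.

von Luxburg, U., Bousquet, O., 2004. Distance-based classification with Lipschitz functions. JMLR 5.

von Neumann, J., Schoenberg, I. J., 1941. Fourier integrals and metric geometry. Trans. Amer. Math. Soc. 50.

Xu, H., Mannor, S., 2012. Robustness and generalization. Mach. Learn. 86.
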